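# Learning treatment effects from monotone targeting on noisy covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Public programs often treat exactly those people whose risk score exceeds a cutoff. Estimating the average treatment effect then appears to require a lottery that withholds help from some of them. We show that measurement error in the inputs to the score can replace this lottery, however many inputs there are.

We assume bounded outcomes and covariates with exogenous Gaussian noise of known scale. The covariate distribution is known and satisfies a curvature condition and a concentration condition, both implied by strong log-concavity. For every monotone score, deterministic targeting then permits estimation of the average treatment effect at a polynomial rate that is independent of the dimension. No outcome model is needed.

We also bound the tradeoff with deliberate randomization. Suppose that a program with $n$ applicants gives up as much targeting utility as a randomized trial on $\Lambda$ of them would, where $1+\Lambda\le n^{1-\lambda}$ for a fixed $\lambda>0$. For isotropic Gaussian covariates with $K\ge2$ times the variance of the noise, the minimax squared error under the hardest monotone score is $n^{-\Theta(1/K)}/(1+\Lambda)$, over all adaptive designs. Without monotonicity, the worst-case error of deterministic targeting is $n^{-\Theta(1/\log\log n)}$. The main tool is a dimension-free inequality that controls a Gaussian convolution of a signed measure by its values on a monotone set.

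## 1 Introduction

An agency with a limited budget usually serves the people it judges to be neediest. It also needs to know whether its program works. These aims conflict, since a deterministic rule never assigns two people with the same record to different arms.

Wilder and Welle (2025) quantify this conflict by minimizing the efficiency bound for the average treatment effect (ATE), subject to a constraint on targeting utility. Along their frontier, estimation variance is at least inversely proportional to the utility sacrificed. Pure need-based targeting supports only a regression discontinuity estimate, which describes people at the cutoff.

That analysis allows outcomes to depend arbitrarily on the recorded covariates. Records, however, are imperfect measurements, so two people in identical circumstances may receive different decisions. This suggests a question: how much of the sacrifice is still necessary when the inputs to the score are noisy?

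The difficulty is that true circumstances are never observed. The analyst cannot compute anyone's chance of treatment given those circumstances, and so cannot weight by it. Moreover, a risk model combines many features (83 in Wilder and Welle's application) through a complicated decision boundary. A guarantee that deteriorates with the dimension, or with the complexity of the boundary, would say little about such a system.

We prove guarantees that depend on neither. The key property of the score is *monotonicity*: raising a risk factor never lowers a person's priority. For Gaussian noise, bounded outcomes and a known covariate distribution, our results are as follows.

1. **A characterization.** Under a curvature condition, the minimax error for every monotone score is bounded above and below in terms of the share of people whose treatment is nearly certain given their true circumstances (Theorem 1).
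2. **The frontier.** If the covariates also satisfy Gaussian concentration, the ATE can be learned at a polynomial rate with no sacrifice at all. Whenever the fraction of utility sacrificed is polynomially small, the error is polynomially smaller than the efficiency bound. For isotropic Gaussian covariates, the worst-case exponent is proportional, up to constants, to the share of variance that is noise (Theorem 2).
3. **The role of the assumptions.** Under the same two conditions, arbitrary scores permit a dimension-free rate, but its worst case is subpolynomial (Theorem 4). Without the curvature condition, Theorem 1 fails (Proposition 2).

These are results about what is statistically possible. The exponents we prove are small, and we do not give an efficient algorithm in high dimension.

After reviewing related work, we introduce the model and the estimator and then state the guarantees. All proofs are in the appendix.

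## 2 Related work

Our formulation of the targeting constraint comes from Wilder and Welle (2025). Lee et al. (2026) extend their approach to priority queues, and Owen and Varian (2020) study the analogous tradeoff for tie-breaker designs. In these papers, information about people far from the cutoff comes from deliberate randomization or from a parametric model. Armstrong (2022) shows that adaptive assignment does not improve on the optimized efficiency bound of Hahn (1998) in the usual asymptotic regime. Our improvement uses an additional assumption and concerns a different regime, in which the randomized fraction vanishes.

The closest work is that of Eckles et al. (2020), from whom we take the assumption of exogenous measurement error. For a scalar running variable, they construct weights that balance the latent variable and give bias-aware confidence intervals. Rokkanen (2015) uses a latent factor model to identify effects away from a cutoff. Thus the idea that noise can identify such effects is theirs. Our contribution is a rate that is uniform over dimensions and decision rules, together with its consequences for the targeting frontier.

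Narita and Yata (2021) study general algorithmic rules under continuity assumptions. For deterministic rules, these identify effects on the decision boundary. Cai et al. (2025) characterize identification without overlap and obtain estimators for classes such as polynomial outcome regressions. We allow outcomes to depend arbitrarily on the latent state.

Our proofs use several established ideas. Linear estimators are analyzed through a modulus of continuity, following Donoho (1994) and Polyanskiy and Wu (2019). Polyanskiy et al. (2017) bound such a modulus by complex analysis. We use the entropy-minimizing drift of Föllmer (1985) as developed by Lehec (2013), who also runs several such drifts on one Brownian motion. Eldan and Lee (2018) study perturbations of this drift.

Our main inequality resembles reverse hypercontractivity (Borell, 1982), which concerns nonnegative functions and so does not address cancellation. Dimension-free sublevel estimates for polynomials and analytic functions are due to Carbery and Wright (2001) and Nazarov et al. (2003). They do not use the shape of the set on which the function is small. Theorem 4 shows that some use of its shape is necessary for a polynomial rate.

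## 3 Methods

Each individual has an unobserved state $\Theta\in\mathbb R^d$ with law $G$, and potential outcomes $Y(0),Y(1)\in[0,1]$. The agency records

$$X=\Theta+N,\qquad N\sim\mathcal N(0,I_d)\ \text{ independent of }(\Theta,Y(0),Y(1)).$$

Features are thus measured in units of their noise. Any further error can be absorbed into $\Theta$. There are $n$ iid individuals, and the target is $\tau=\mathbb E[Y(1)-Y(0)]$.

Write $\varphi$ for the standard Gaussian density, $\gamma_\theta=\mathcal N(\theta,I_d)$, and $P$ for the law of $X$, which has density $f=G*\varphi$. We treat $P$, and hence $G$, as known until Section 4.3.

### 3.1 Formalizing the tradeoff

Let $u:\mathbb R^d\to[0,1]$ be a Borel score and $u_0$ a cutoff with $P(u=u_0)=0$. Need-based targeting treats the set $S_1=\{u>u_0\}$ and leaves its complement $S_0$ untreated. The budget is $b=P(S_1)\in(0,1)$, and we put $\beta=\min(b,1-b)$.

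The score is *monotone* if it is nondecreasing in each coordinate. Protective factors are covered by changing signs. Linear scores, maxima of subscores and monotone-constrained tree ensembles all qualify.

Uniform randomization at budget $b$ loses utility

$$\Delta=\mathbb E[u(X)1_{S_1}(X)]-b\,\mathbb E[u(X)]>0$$

per person, and we use this as the unit of cost. A *design* chooses each treatment $D_i\in\{0,1\}$ using all the covariates, the earlier treatments and outcomes, and independent randomness. It has *sacrifice at most* $\Lambda$ if, under every outcome distribution,

$$\mathbb E\sum_iD_i\le bn,\qquad \mathbb E\sum_iD_iu(X_i)\ge n\,\mathbb E[u(X)1_{S_1}(X)]-\Lambda\Delta .$$

Pure targeting has $\Lambda=0$, and a full randomized trial has $\Lambda=n$. The frontier is

$$R(n,\Lambda)=\inf_{\text{design},\,\hat\tau}\ \sup\ \mathbb E(\hat\tau-\tau)^2,$$

where the design has sacrifice at most $\Lambda$ and the supremum is over all conditional laws of $(Y(0),Y(1))$ given $\Theta$.

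Since $u_0\ge0$, the two constraints imply

$$\mathbb E\sum_i|u(X_i)-u_0|\,1\{D_i\ne1_{S_1}(X_i)\}\le\Lambda\Delta. \tag{1}$$

For independent assignment with probabilities $p(X)$, (1) and Cauchy–Schwarz give

$$\frac1n\,\mathbb E\Big[\frac1{p(X)}+\frac1{1-p(X)}\Big]\ge\frac{\big(\mathbb E|u(X)-u_0|^{1/2}\big)^2}{\Lambda\Delta}.$$

The left side is Wilder and Welle's default objective divided by $n$. Our benchmark is therefore an error of order $1/\Lambda$.

### 3.2 Conditions on the covariates

**Assumption 1 (curvature).** For some $L\ge1$, $\operatorname{Cov}(\Theta\mid X=x)\preceq LI$ for all $x$.

**Assumption 2 (concentration).** For some $K\ge1$ and all Borel sets $A,B$,

$$P(A)P(B)\le\exp\big(-\operatorname{dist}(A,B)^2/(4K)\big).$$

Both concern only the observed covariates, because $\operatorname{Cov}(\Theta\mid X=x)=I+\nabla^2\log f(x)$. Assumption 2 follows from a log-Sobolev inequality with constant $K$, through the transport inequality of Otto and Villani (2000).

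**Example 1.** If $f$ is log-concave, Assumption 1 holds with $L=1$. If $-\nabla^2\log f\succeq I/K$, Assumption 2 also holds. In particular, $\Theta\sim\mathcal N(0,\Sigma)$ gives $L=1$ and $K=1+\|\Sigma\|_{\rm op}$.

**Example 2.** Suppose that $\Theta$ consists of any number of independent blocks, each supported on a set of diameter at most $z$. The blocks may be discrete. We can take $L=\max(1,z^2/4)$. We can also take $K$ to depend only on $z$, by tensorizing the log-Sobolev inequality of Chen et al. (2021).

### 3.3 The design and the estimator

Put $q=\Lambda/n$, and treat individuals independently with probability

$$\pi_1(x)=(1-q)1_{S_1}(x)+qb,\qquad \pi_0=1-\pi_1. \tag{2}$$

This lottery meets the budget and has sacrifice $\Lambda$. At $\Lambda=0$ it is pure targeting.

Let $X'=\Theta+N'$ be a hypothetical second measurement with fresh noise. It is never observed, but its joint law with $X$ is determined by $P$. For each arm $j$, define $w_j\in L^2(P)$ by

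$$\mathbb E[\pi_j(X')w_j(X')\mid X]+\frac{w_j(X)}{n}=1. \tag{3}$$

This equation has a unique solution (Lemma 3). The estimator is

$$\hat\tau=\frac1n\sum_{i=1}^n(2D_i-1)\,w_{D_i}(X_i)\,\big(Y_i-\tfrac12\big). \tag{4}$$

Inverse propensity weighting requires $\pi_jw_j=1$ at every $x$, which is impossible under pure targeting. Equation (3) asks for this only approximately, and on average over remeasurements of the same person. The weights may be negative, and there is no tuning parameter.

## 4 Results

### 4.1 Finite-sample guarantees for monotone scores

Under pure targeting, a person in state $\theta$ lands in arm $j$ with probability $\gamma_\theta(S_j)$. We call this the *latent propensity*. For $a\ge0$, let $S_1^a=\{u>u_0-a\}$ and $S_0^a=\{u\le u_0+a\}$, and define

$$\omega_a(\eta)=\max_{j\in\{0,1\}}G\{\theta:\gamma_\theta(S_j^a)<\eta\},\qquad \omega=\omega_0 .$$

Thus $\omega(\eta)$ measures the share of people who would almost never appear in one of the arms.

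**Theorem 1.** *Suppose that Assumption 1 holds and $u$ is monotone. Let $\lambda\in(0,1]$, $1+\Lambda\le n^{1-\lambda}$, and $\kappa=\lambda^4/(500L)$. Then, in every dimension and for every $a>0$,*

$$\frac{\omega_a(1/n)^2}{200\,(1+\Lambda\Delta/a)}\ \le\ R(n,\Lambda)\ \le\ \frac{2\,\omega(n^{-\kappa})+4n^{-\kappa}}{1+\beta\Lambda}.$$

*The lottery (2) and estimator (4) achieve the upper bound. Under pure targeting,*

$$\tfrac1{200}\,\omega(1/n)^2\ \le\ R(n,0)\ \le\ 2\,\omega\big(n^{-1/(500L)}\big)+4n^{-1/(500L)}.$$

Consider any family of populations and monotone scores with a common $L$. By Theorem 1, the ATE is uniformly learnable without sacrifice if and only if $\omega(\eta)\to0$ uniformly as $\eta\to0$. It is learnable at a polynomial rate if and only if this convergence is polynomial. The lower bound holds even if $\Theta$ is revealed to the analyst, so observing true need would not relax either condition.

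Concentration forces $\omega$ to decay polynomially for every score. This gives the frontier.

**Theorem 2.** *Let $\lambda\in(0,1]$ and $1+\Lambda\le n^{1-\lambda}$.*

*(a) Under Assumptions 1 and 2, every monotone score satisfies*

$$R(n,\Lambda)\le\frac{8}{\beta}\cdot\frac{n^{-\lambda^4/(16000\,KL^2)}}{1+\beta\Lambda}.$$

*(b) Let $K\ge2$ and $\Theta\sim\mathcal N(0,(K-1)I_d)$, so that the assumptions hold with this $K$ and $L=1$. For every budget $b$, some monotone score satisfies*

$$R(n,\Lambda)\ge c_b\,\frac{n^{-16/K}}{1+\Lambda},$$

*where $c_b>0$ depends only on $b$.*

For these Gaussian populations and fixed $b$ and $\lambda$, the worst-case frontier is therefore

$$(1+\Lambda)\,R(n,\Lambda)=n^{-\Theta(1/K)},$$

up to constant factors. The efficiency bound keeps this product bounded away from zero.

The exponent has a direct interpretation, since $1/K$ is the fraction of each feature's variance that is noise. Measuring need more accurately reduces what routine operation reveals about the program.

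### 4.2 Extrapolating from a monotone set

The upper bounds rest on the following inequality.

**Theorem 3.** *Suppose that Assumption 1 holds. Let $S\subseteq\mathbb R^d$ be a Borel set that is increasing or decreasing in the coordinatewise order. Let $\nu$ be a finite signed measure with total variation norm $\|\nu\|$, and put $\mu=(\nu*\varphi)/f$. For $s\in(0,1)$ and $r=s^3/(6L)$,*

$$\mathbb E\big[\gamma_\Theta(S)\,|\mu(X)|^r\big]\ \le\ \Big(\mathbb E\big[|\mu(X)|1_S(X)\big]\Big)^{r(1-s)}\,\|\nu\|^{rs}.$$

If $d\nu=\alpha\,dG$, then $\mu(x)=\mathbb E[\alpha(\Theta)\mid X=x]$. So two outcome models that nearly agree on the treated must nearly agree on most people whose latent propensity is not tiny.

The proof constructs a random line. It starts at a point where $|\mu|$ is large, enters $S$ by time one, and then stays in $S$ by monotonicity. Its direction is built from two Föllmer drifts, so that each point on the line has controlled relative entropy with respect to a Gaussian. We apply one-variable complex analysis along the line and average. Entropy takes the place of volume, which is why the dimension does not appear.

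### 4.3 Other estimands and uncertainty in $P$

**Other estimands.** Our upper bounds also hold for $\mathbb E[\psi(X)(Y(1)-Y(0))]$, for any known $\psi$ with $|\psi|\le1$. One replaces the right side of (3) by $\mathbb E[\psi(X')\mid X]$. Up to normalization, this covers the effect on the treated, subgroup effects, and the gain from switching to another allocation rule.

**Exactly recorded features.** Theorem 1 also allows additional features $X^\circ$ that are recorded without error and have any distribution. We require $N$ to be independent of $(X^\circ,\Theta,Y(0),Y(1))$. Assumption 1 and monotonicity are needed only conditionally on $X^\circ$, and latent propensities are conditional on $(X^\circ,\Theta)$.

**Approximate knowledge of $P$.** It suffices to have an estimate of $P$, for instance from separate unlabeled records.

**Proposition 1.** *In the setting of Theorem 1, suppose that the analyst has $\hat P$ and $\zeta$ with $\mathrm{TV}(\hat P,P)\le\zeta$. There are weights, depending only on $\hat P$, $\zeta$, $n$ and the lottery (2), for which (4) has mean squared error at most*

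$$C\,\frac{\omega(n^{-\kappa})+n^{-\kappa}+\zeta}{1+\beta\Lambda},$$

*where $C$ is universal.*

Extrapolation therefore does not amplify the error in $\hat P$. Making $\zeta$ small may, however, require a number of unlabeled records that grows with $d$.

### 4.4 Dropping monotonicity or curvature

**Theorem 4.** *(a) Under Assumptions 1 and 2, there are $c>0$ and $n_0$, depending only on $b,K,L$, such that every Borel score satisfies*

$$R(n,0)\le n^{-c/\log\log n}\qquad(n\ge n_0).$$

*(b) Let $d=1$, $\Theta\sim\mathcal N(0,1)$ and $u(x)=\Pr(|X|\le|x|)$. For every budget and all sufficiently large $n$,*

$$R(n,0)\ge n^{-13/\log\log n}.$$

The score in (b) prioritizes people whose measurement is abnormal in either direction. Even this simple departure from monotonicity rules out a polynomial rate.

**Proposition 2.** *For every $n$, there are a dimension, a law $G$ and a monotone score such that $\gamma_\Theta(S_1)\in[1/5,1/2]$ almost surely, yet $R(n,0)\ge1/3200$.*

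In this example, noise gives everyone a substantial chance of each arm. It still cannot be exploited, so the upper bound in Theorem 1 needs some condition such as Assumption 1.

## 5 Discussion

Under the conditions of Theorem 2, an agency can learn its average treatment effect at a dimension-free polynomial rate while serving exactly the people its score selects. If it randomizes a polynomially small fraction of applicants, the remaining applicants reduce the error by a polynomial factor. The results also give a statistical reason to impose monotonicity on risk models: it secures a rate of learning that unrestricted scores can lose.

These conclusions are not a recommendation to replace lotteries at current sample sizes. A lottery remains valid when a noise model is wrong, and Gaussian noise is a poor description of many binary or count features. Our constants are also far from optimized. Sharp exponents, efficient computation of the weights, and an analogous theory for discrete records remain open.

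## Appendix A: Proofs

### A.1 The extrapolation inequality

Let $\Pi_x$ be the law of $\Theta$ given $X=x$, with mean $m(x)$, and let $M_x(v)=\int e^{v\cdot(\theta-m(x))}\,d\Pi_x$. Tilting $\Pi_x$ by $v$ gives $\Pi_{x+v}$, so $\nabla^2\log M_x(v)=\operatorname{Cov}(\Pi_{x+v})$. Assumption 1 therefore gives

$$1\le M_x(v)\le e^{L|v|^2/2}. \tag{5}$$

For a finite signed measure $\nu$, write $\mu=(\nu*\varphi)/f$ and $F=(|\nu|*\varphi)/f$. Then $|\mu|\le F$ and $\mathbb EF(X)=\|\nu\|$.

We also use the entropy inequality: for $\Psi\ge0$,

$$\int\log\Psi\,d\rho\le\mathrm{KL}(\rho\|\gamma_\theta)+\log\int\Psi\,d\gamma_\theta. \tag{6}$$

**Lemma 1 (Föllmer; Lehec).** *Let $W$ be a standard Brownian motion in $\mathbb R^d$ on $[0,1]$. For every adapted drift $c$, the law $\rho$ of $\theta+W_1+\int_0^1c$ satisfies*

$$\mathrm{KL}(\rho\|\gamma_\theta)\le\tfrac12\,\mathbb E\int_0^1|c|^2 .$$

*Every $\rho$ with a density in $L^2(\gamma_\theta)$ arises in this way, with equality, from a drift adapted to $W$.*

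This is Proposition 1 and Theorem 4 of Lehec (2013), applied to the bridge in his Section 2.5. His Theorem 4 requires pathwise uniqueness. Here the drift coefficient is the logarithmic gradient of the density smoothed by the heat kernel for time $1-t$. It is smooth on $[0,1)\times\mathbb R^d$, so pathwise uniqueness holds.

**Lemma 2.** *Suppose that Assumption 1 holds. Let $B$ be a planar Brownian motion started at $w_0$ and stopped at its almost surely finite exit time from a domain. Let $z(\cdot)$ be holomorphic near the closure of the domain, with $z(w_0)=0$ and $\mathbb E\sup_t|z(B_t)|^2<\infty$. Let $Z$ be the value of $z$ at the exit point, $T=\operatorname{Re}Z$, and $J$ the indicator of an event on which $Z$ is real. Then, for all $x,v\in\mathbb R^d$,*

$$\log|\mu(x)|\le\mathbb E\big[J\log|\mu(x+Tv)|+(1-J)\log F(x+Tv)\big]+\tfrac L2|v|^2\,\mathbb ET^2 .$$

*Proof.* Define the entire function

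$$g(z)=\frac1{f(x)}\int e^{z\,v\cdot(\theta-m(x))}\varphi(x-\theta)\,\nu(d\theta).$$

For real $t$, we have $g(t)=\mu(x+tv)M_x(tv)$. The same identity for $|\nu|$ gives $|g(z)|\le F(x+tv)M_x(tv)$ whenever $\operatorname{Re}z=t$.

The function $\log|g|$ is subharmonic. Maximizing the integrand over $\theta$ shows that it is at most $C(1+|z|^2)$, for a constant $C$ that may depend on $x,v,\nu$. Apply optional stopping to $\max(\log|g(z(B_t))|,-k)$ and let $k\to\infty$. This gives $\log|g(0)|\le\mathbb E\log|g(Z)|$. Now use $g(0)=\mu(x)$ and (5). ∎

**Proof of Theorem 3.** By reflection, we may assume that $S$ is increasing.

*Step 1: the planar motion.* Put $H=1/s$. In Lemma 2, take the strip $0<\operatorname{Re}w<H$, the starting point $w_0=1$, and $z(w)=1-w^2$. The exit time has exponential tails, so the stopped motion has a maximum with finite moments of all orders.

Write the exit point as $\xi+iy$, and let $J=1\{\xi=0\}$. Then $\mathbb EJ=1-s$, and $Z=1+y^2\ge1$ when $J=1$.

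Optional stopping gives $\mathbb E(\xi+iy)^k=1$ for every $k$. The case $k=2$ gives $\mathbb ET=0$. Since $\xi\in\{0,H\}$ and $\mathbb E\xi^3=H^2$, the case $k=3$ gives $\mathbb E[\xi y^2]=(H^2-1)/3$. Finally, $(1-T)^2=\operatorname{Re}(\xi+iy)^4+4\xi^2y^2$, so the case $k=4$ gives

$$\mathbb ET=0,\qquad\mathbb ET^2=\tfrac43(H^3-H). \tag{7}$$

*Step 2: the random line.* Fix $\theta$, and put

$$I_1=\int|\mu|^r\,d\gamma_\theta,\qquad I_2=\int_S|\mu|\,d\gamma_\theta,\qquad I_3=\int F\,d\gamma_\theta .$$

For $G$-almost every $\theta$ we have $I_3<\infty$. For such $\theta$, we claim that

$$\gamma_\theta(S)\,I_1\le I_2^{\,r(1-s)}I_3^{\,rs}. \tag{8}$$

We may assume that the left side is positive. Let $d\rho=|\mu|^r d\gamma_\theta/I_1$. Its density is in $L^2(\gamma_\theta)$ because $2r\le1$. Set

$$\mathcal D=\mathrm{KL}(\rho\|\gamma_\theta)+\log\frac1{\gamma_\theta(S)}<\infty .$$

Lemma 1 provides drifts $c$ and $c'$, on the *same* Brownian motion, such that

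$$X_0:=\theta+W_1+\int_0^1c\ \sim\rho,\qquad X_S:=\theta+W_1+\int_0^1c'\ \sim\gamma_\theta(\cdot\mid S),$$

and $\frac12\mathbb E\int(|c|^2+|c'|^2)=\mathcal D$. Taking positive parts coordinatewise, define

$$V=\int_0^1(c'-c)_+,\qquad X_t=X_0+tV\quad(t\in\mathbb R).$$

This line has three properties.

1. If $t\ge1$, then $X_t\ge X_S$ coordinatewise. Hence $X_t\in S$.
2. We have $\mathbb E|V|^2\le\mathbb E\int|c'-c|^2\le4\mathcal D$.
3. For every real $t$, $\mathrm{KL}(\operatorname{law}(X_t)\|\gamma_\theta)\le(\frac32-2t+2t^2)\mathcal D$.

For the third property, note that $X_t$ has the adapted drift $c+t(c'-c)_+$. Its $k$th coordinate equals either $c_k$ or $(1-t)c_k+tc_k'$. The square of this coordinate is at most $\max\{1,(1-t)^2+t^2\}(c_k^2+c_k'^2)$. Since $(1-t)^2+t^2\ge\frac12$, the maximum is at most $\frac32-2t+2t^2$, and Lemma 1 applies.

*Step 3: averaging.* Apply Lemma 2 at $(X_0,V)$, with the planar motion independent of $W$, and condition on its exit point. When $J=1$, property 1 lets us apply (6) with $\Psi=|\mu|1_S$. When $J=0$, apply (6) with $\Psi=F$. Applying (6) to $1+F$ shows that the positive parts are integrable, which justifies exchanging the expectations. We obtain

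$$\int\log|\mu|\,d\rho\le(1-s)\log I_2+s\log I_3+\Big(\tfrac32+2\mathbb ET^2+2L\,\mathbb ET^2\Big)\mathcal D .$$

By (7), the coefficient of $\mathcal D$ is at most $\frac32+\frac{16}3L(H^3-H)\le6LH^3=1/r$. By the definition of $\rho$,

$$r\int\log|\mu|\,d\rho=\mathrm{KL}(\rho\|\gamma_\theta)+\log I_1 .$$

Multiplying the preceding inequality by $r$ and cancelling the relative entropy proves (8).

Finally, integrate (8) over $G$ and apply the Hölder and Jensen inequalities. The averages of $I_2$ and $I_3$ are $\mathbb E[|\mu(X)|1_S(X)]$ and $\|\nu\|$, respectively. ∎

### A.2 From the inequality to the frontier

Let $\mathcal T:L^2(G)\to L^2(P)$ be the contraction $\mathcal T\alpha=\mathbb E[\alpha(\Theta)\mid X]$. Define

$$\|\alpha\|_j^2=\mathbb E[\alpha^2]+n\,\mathbb E[\pi_j(\mathcal T\alpha)^2],\qquad m_j=\sup_{\|\alpha\|_j\le1}\mathbb E|\mathcal T\alpha| .$$

We work with a general $\psi$ as in Section 4.3. The ATE is the case $\psi=1$.

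**Lemma 3.** *Equation (3) has a unique solution, and (4) has mean squared error at most $\max_jm_j^2$.*

*Proof.* The equation reads $\mathcal T\mathcal T^*(\pi_jw_j)+w_j/n=\mathcal T\mathcal T^*\psi$. It is solved by $w_j=n\mathcal T\alpha^*$, where

$$\alpha^*=(I+n\mathcal T^*\pi_j\mathcal T)^{-1}\mathcal T^*\psi .$$

If $w$ solves the homogeneous equation, pairing that equation with $\pi_jw$ gives $\mathcal T^*(\pi_jw)=0$. Hence $w=0$, which proves uniqueness.

Put $\alpha_j=\mathbb E[2Y(j)-1\mid\Theta]$, so that $|\alpha_j|\le1$. Exogeneity gives $\mathbb E[2Y(j)-1\mid X]=\mathcal T\alpha_j$. Consider

$$\frac1n\sum_iw_j(X_i)1\{D_i=j\}(2Y_i-1)$$

as an estimator of $\mathbb E[\psi\,\mathcal T\alpha_j]$. Its bias is $\langle\mathcal T^*(\pi_jw_j-\psi),\alpha_j\rangle=-\langle\alpha^*,\alpha_j\rangle$. Its variance is at most $n\,\mathbb E[\pi_j(\mathcal T\alpha^*)^2]$. Its mean squared error is therefore at most $\|\alpha^*\|_j^2$. Moreover,

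$$\|\alpha^*\|_j^2=\langle\psi,\mathcal T\alpha^*\rangle\le m_j\|\alpha^*\|_j .$$

The claim follows because (4) is half the difference of these two estimators. ∎

**Lemma 4.** *In the setting of Theorem 1, put $s=12\lambda/25$ and $\delta=n^{s-1/2}$. Then $\delta^2\le n^{-\kappa}/(1+\Lambda)$. If $\|\nu\|\le1$ and $\mathbb E[|\mu|1_{S_j}]\le n^{-1/2}$, then*

$$P(|\mu|>\delta)\le\omega(n^{-\kappa})+n^{-\kappa}.$$

*Proof.* The first claim follows from $(1+\Lambda)\delta^2\le n^{-\lambda/25}$. For the second, $S_1$ is increasing and $S_0$ is decreasing. Theorem 3 and Markov's inequality give

$$\Pr\big(|\mu(X)|>\delta,\ \gamma_\Theta(S_j)\ge n^{-\kappa}\big)\le n^\kappa\delta^{-r}n^{-r(1-s)/2}=n^{\kappa-rs/2}.$$

Here $rs/2=s^4/(12L)\ge2\kappa$. The event $\gamma_\Theta(S_j)<n^{-\kappa}$ has probability at most $\omega(n^{-\kappa})$. ∎

**Lemma 5.** *Let $|\alpha|\le1$ and $\mu=\mathcal T\alpha$. Suppose that $n\,\mathbb E[\mu^21_{S_j^a}]\le1$ for some $j$ and $a>0$. Then, for any score and any $G$,*

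$$R(n,\Lambda)\ge\frac{(\mathbb E\alpha)^2}{200\,(1+\Lambda\Delta/a)}.$$

*When $\Lambda=0$, one may take $a=0$ and read $\Lambda\Delta/a$ as zero.*

*Proof.* Under the null model, both potential outcomes are independent fair coins. Under the alternative, $Y(j)$ is instead Bernoulli with conditional mean $(1+\epsilon\alpha(\Theta))/2$, where $\epsilon^{-2}=4(1+\Lambda\Delta/a)$.

For $|y|\le\frac12$, the divergence from a fair coin to a coin with mean $(1+y)/2$ is $-\frac12\log(1-y^2)\le y^2$. By the chain rule, the divergence between the null and alternative laws of the data is at most

$$\epsilon^2\,\mathbb E_{\rm null}\sum_i1\{D_i=j\}\mu(X_i)^2 .$$

Individuals in $S_j^a$ contribute at most $1$ to the expected sum. By (1), the others contribute at most $\Lambda\Delta/a$. The divergence is thus at most $\frac14$, and the total variation distance is at most $8^{-1/2}$.

The two ATEs differ by $\epsilon|\mathbb E\alpha|/2$. Le Cam's two-point bound gives risk at least

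$$\frac{\epsilon^2(\mathbb E\alpha)^2}{16}\cdot\frac{1-8^{-1/2}}2\ge\frac{\epsilon^2(\mathbb E\alpha)^2}{50}.\qquad∎$$

**Proof of Theorem 1.** For the lower bound, take $\alpha(\theta)=1\{\gamma_\theta(S_j^a)<1/n\}$. Then

$$\mathbb E[\mu^21_{S_j^a}]\le\mathbb E[\mu1_{S_j^a}]=\mathbb E[\alpha(\Theta)\gamma_\Theta(S_j^a)]\le1/n,$$

and Lemma 5 applies. If $\Theta$ is observed, the same argument works with $\alpha(\Theta_i)$ in place of $\mu(X_i)$.

For the upper bound, let $\|\alpha\|_j\le1$ and $d\nu=\alpha\,dG$. Then $\|\nu\|\le1$ and $\mu=\mathcal T\alpha$. The lottery has $\pi_j\ge P(S_j)$ on $S_j$, and $\pi_j\ge\beta\Lambda/n$ everywhere. Consequently,

$$\mathbb E[|\mu|1_{S_j}]\le\big(P(S_j)\,\mathbb E[\mu^21_{S_j}]\big)^{1/2}\le n^{-1/2},\qquad\mathbb E\mu^2\le\frac1{1+\beta\Lambda}.$$

Cauchy–Schwarz and Lemma 4 now give

$$(\mathbb E|\mu|)^2\le2\delta^2+2P(|\mu|>\delta)\,\mathbb E\mu^2\le\frac{2\,\omega(n^{-\kappa})+4n^{-\kappa}}{1+\beta\Lambda}.$$

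Lemma 3 completes the proof. The statement for pure targeting is the case $\Lambda=0$, $\lambda=1$, $a=0$.

With exactly recorded features, apply Theorem 3 conditionally on $X^\circ$, and average using the Hölder and Jensen inequalities. This gives the same inequality with $\mathbb E|\alpha(X^\circ,\Theta)|$ in place of $\|\nu\|$. The proofs of Lemmas 3–5 are otherwise unchanged. ∎

**Lemma 6.** *Under Assumptions 1 and 2, for every Borel set $A$ and $\eta\in(0,1]$,*

$$P(A)\,G\{\theta:\gamma_\theta(A)<\eta\}\le3\eta^{1/(32KL)}.$$

*Proof.* Let $E=\{\theta:\gamma_\theta(A)<\eta\}$ and $p(x)=\Pi_x(E)$. Cauchy–Schwarz and (5) give $p(x+v)\le p(x)^{1/2}e^{L|v|^2}$.

Put $A'=A\cap\{p\le\eta^{1/2}\}$ and $B=\{p>\eta^{1/8}\}$. Since $\mathbb E[p1_A]=\Pr(\Theta\in E,X\in A)\le\eta$, we have $P(A\setminus A')\le\eta^{1/2}$. The bound on $p(x+v)$ shows that $\operatorname{dist}(A',B)^2\ge\log(1/\eta)/(8L)$. Assumption 2 then gives $P(A')P(B)\le\eta^{1/(32KL)}$.

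Finally, $G(E)=\mathbb Ep\le\eta^{1/8}+P(B)$. Hence

$$P(A)G(E)\le\eta^{1/8}+\eta^{1/2}+\eta^{1/(32KL)}\le 3\eta^{1/(32KL)}.\qquad∎$$

**Proof of Theorem 2.** Lemma 6 gives $\omega(\eta)\le3\beta^{-1}\eta^{1/(32KL)}$. Substituting into Theorem 1 proves (a).

For (b), let $\Phi$ be the standard normal distribution function, and take $u(x)=\Phi(x_1/\sqrt K)$. This score is uniform on $[0,1]$, so $u_0=1-b$ and $\Delta=b(1-b)/2$. Take $a=\beta/2\ge\Delta$ and $z=|\Phi^{-1}(1-b-a)|$.

If $\theta_1<-z\sqrt K-\sqrt{2\log n}$, then $\gamma_\theta(S_1^a)<1/n$. Hence $\omega_a(1/n)\ge\Phi(-y)$, where $y\ge0$ and

$$y^2=\frac{(z\sqrt K+\sqrt{2\log n})^2}{K-1}\le4z^2+\frac{8\log n}K .$$

Since $\Phi(-y)\ge ce^{-y^2}$ for a universal $c>0$, the lower bound of Theorem 1 proves (b). ∎

### A.3 An approximate covariate distribution

**Proof of Proposition 1.** Let $\mathcal C$ be the set of pairs $(\nu,G')$ in which $G'$ is a probability measure, $\mathrm{TV}(G'*\varphi,\hat P)\le\zeta$, and $|\nu|\le G'$. This set is convex and contains $(\alpha_jG,G)$.

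Fix an arm $j$. For a pair in $\mathcal C$, write $h=\nu*\varphi$, $f'=G'*\varphi$ and $\mathcal I=n\int\pi_jh^2/f'$. With $\delta$ as in Lemma 4, set

$$v=\delta+\Big(\frac{2\,(\omega(n^{-\kappa})+2n^{-\kappa}+2\zeta)}{1+\beta\Lambda}\Big)^{1/2}.$$

Suppose first that $\mathcal I\le\frac12$, and let $A=\{|h|>\delta f\}$. We claim that $P(A)\le\omega(n^{-\kappa})+2n^{-\kappa}$.

- If $q\le\frac12$, then $\pi_j\ge\frac12$ on $S_j$, so $\int_{S_j}|h|\le n^{-1/2}$. The claim follows from Lemma 4, which does not require $\nu\ll G$.
- If $q>\frac12$, then $n^{-\kappa}\ge n^{-\lambda}\ge q>\frac12$, and the claim is trivial.

Also, $\int_Af'\le P(A)+2\zeta$ and $\int h^2/f'\le\min\{1,1/(\beta\Lambda)\}\le2/(1+\beta\Lambda)$. Cauchy–Schwarz on $A$ gives $\int|h|\le v$. By scaling $\nu$, every pair in $\mathcal C$ therefore satisfies

$$\int|h|\le v\max(1,\sqrt{2\mathcal I})\le v(1+\mathcal I).$$

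For $\|w\|_\infty\le2nv$, define

$$\mathcal F(w;\nu,G')=\int(\psi-\pi_jw)h+\frac1{4nv}\int\pi_jw^2f'.$$

For a fixed pair, the choice $w=2nvh/f'$ is admissible and gives the value $\int\psi h-v\mathcal I\le v$.

The functional $\mathcal F$ is affine and norm-continuous in the pair. It is convex and weak-* lower semicontinuous in $w$, which ranges over a weak-* compact ball. By the minimax theorem (Sion, 1958), a single $w$ satisfies $\mathcal F\le v$ on all of $\mathcal C$.

Using $\pm\nu$ bounds the absolute bias $|\int(\psi-\pi_jw)h|$ by $v$. Using $\nu=0$ bounds the variance term $n^{-1}\int\pi_jw^2f'$ by $4v^2$.

Now choose $w_j$ to minimize, within $1/n\le v^2$, the supremum over $\mathcal C$ of the squared bias plus this variance term. This choice uses only the stated information, and its mean squared error is at most $6v^2$. Combining the two arms as in Lemma 3, and using $\delta^2\le n^{-\kappa}/(1+\Lambda)$, proves the proposition. ∎

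### A.4 Arbitrary scores and unbounded curvature

**Proof of Theorem 4(a).** Fix $S=S_j$ and $\|\alpha\|_j\le1$, and let $d\nu=\alpha\,dG$. As before, $\|\nu\|\le1$, $\mathbb E\mu^2\le1$ and $\mathbb E[|\mu|1_S]\le n^{-1/2}$. The function $\Psi=F+\sqrt n\,|\mu|1_S$ satisfies

$$\mathbb E\Psi\le2,\qquad F\le\Psi,\qquad\log|\mu|\le\log\Psi-\tfrac12(\log n)1_S. \tag{9}$$

Let $\delta\in(0,\frac12)$ and $A=\{|\mu|>\delta\}$, and suppose that $P(A)\ge\delta$. Put $\mathcal D=32KL\log(24/(\beta\delta))$. There is a state $\theta$ with

$$\gamma_\theta(S)\ge\beta/2,\qquad\int\Psi\,d\gamma_\theta\le16/\beta,\qquad\gamma_\theta(A)\ge e^{-\mathcal D}.$$

Indeed, the first condition has $G$-probability at least $\beta/2$. Each of the others fails with probability at most $\beta/8$, by Markov's inequality and Lemma 6, respectively.

Let $c$ be the drift in Lemma 1 for $\gamma_\theta(\cdot\mid A)$, and set

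$$X_t=\theta+W_1+(1-t)\int_0^1c=X_0+tV .$$

Then $X_0\in A$, $\mathbb E|V|^2\le2\mathcal D$, and $\mathrm{KL}(\operatorname{law}(X_t)\|\gamma_\theta)\le(1-t)^2\mathcal D$. Put $\ell=\beta/(4\sqrt{\mathcal D})$. Pinsker's inequality gives $\Pr(X_t\in S)\ge\beta/4$ whenever $|1-t|\le\ell$.

In Lemma 2, take

$$z(w)=1-\tfrac\ell2\big(w+w^{-1}\big),\qquad w_0=\frac{1+\sqrt{1-\ell^2}}{\ell},$$

on the annulus $1<|w|<2w_0$. Let $J$ indicate exit through the inner circle, which is mapped to $[1-\ell,1+\ell]$. Then

$$\mathbb EJ=\frac{\log2}{\log(2w_0)}\ge\frac{\log2}{\log(4/\ell)},\qquad|T-1|\le3 .$$

Averaging Lemma 2 over $(X_0,V)$, and using (6) and (9), gives

$$\log\delta\le\log\frac{16}\beta+25L\mathcal D-\frac{\beta\log2}{8\log(4/\ell)}\log n .$$

For small $\delta$, this implies $\log n\le C\log(1/\delta)\log\log(1/\delta)$, where $C$ depends only on $b,K,L$. That inequality fails for $\delta=n^{-c'/\log\log n}$ when $c'$ is small and $n$ is large.

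For this $\delta$ we must therefore have $P(A)<\delta$, and so $\mathbb E|\mu|\le\delta+\sqrt\delta$. Lemma 3 gives $R(n,0)\le4\delta$, which proves (a) with exponent constant $c'/2$. ∎

**Proof of Theorem 4(b).** Let $k=\lceil\log n/\log\log n\rceil$ and

$$\mu(x)=e^{-4k}\sin^{2k}(x/\sqrt k).$$

The function $\sin^{2k}(x/\sqrt k)$ is a combination of terms $\cos(\xi x)$ with $\xi^2\le4k$, and the absolute values of the coefficients sum to one. Since $\Pi_x=\mathcal N(x/2,1/2)$,

$$\cos(\xi x)=\mathbb E\big[e^{\xi^2}\cos(2\xi\Theta)\mid X=x\big].$$

Thus $\mu=\mathcal T\alpha$ for some $|\alpha|\le1$.

On the unit interval centered at $\pi\sqrt k/2$, the sine power is at least $(1-1/(8k))^{2k}\ge\frac34$, and $f\ge(4\pi)^{-1/2}e^{-2k}$. Hence $\mathbb E\alpha=\mathbb E\mu\ge e^{-6k}/5$.

For $a=b/2$, the set $S_0^a$ is an interval $[-z,z]$, with $z$ depending only on $b$. On this interval, $\mu^2\le(z^2/k)^{2k}=n^{-2+o(1)}$. For large $n$, Lemma 5 therefore gives

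$$R(n,0)\ge e^{-12k}/5000\ge n^{-13/\log\log n}.\qquad∎$$

**Proof of Proposition 2.** Use coordinates $x_0,\dots,x_m$, with $m$ so large that $z=\sqrt{2\log m}\ge\max(n,2)$. Let $\Theta=0$ with probability $\frac12$. Otherwise, let $\Theta=-ze_k$, where $e_k$ is the $k$th basis vector and $k$ is uniform on $\{1,\dots,m\}$. Take the monotone score

$$u(x)=\Phi\big(\min\{x_0,\ x_1+z,\dots,x_m+z\}\big),\qquad u_0=\tfrac12 .$$

The two possible latent propensities of treatment are $\frac12\Phi(z)^m$ and $\frac14\Phi(z)^{m-1}$. Both lie in $[\frac15,\frac12]$, because $m\Phi(-z)\le1/(z\sqrt{2\pi})\le\frac15$.

Set $\alpha(0)=-\frac12$ and $\alpha(-ze_k)=1$, so that $\mathbb E\alpha=\frac14$. With $\ell(x)=m^{-1}\sum_{k=1}^me^{-zx_k-z^2/2}$, we have

$$f=\tfrac12\varphi\,(1+\ell),\qquad\mu f=\tfrac12\varphi\,(\ell-\tfrac12).$$

On $S_1$, the function $\ell$ agrees with $\tilde\ell=m^{-1}\sum_{k=1}^me^{-zx_k-z^2/2}1\{x_k>-z\}$. Under the standard Gaussian, $\tilde\ell$ has mean $\frac12$ and variance at most $m^{-1}e^{z^2}\Phi(-z)=m\Phi(-z)\le1/z$. Therefore

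$$\mathbb E[\mu^21_{S_1}]\le\tfrac12\int(\tilde\ell-\tfrac12)^2\varphi\le1/n .$$

Lemma 5 gives $R(n,0)\ge(1/4)^2/200=1/3200$. ∎
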